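# Optimal Anytime-Valid PAC-Bayes Certificates: A Kraft Characterization and a Darling–Erdős Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Long certify an adaptively tuned inference pipeline with a PAC-Bayes-kl bound that holds at all sample sizes. Beyond $\mathrm{KL}(Q\Vert P)+\log(1/\delta)$, their bound spends $\frac52\log n$ nats, and the coin-betting bound of Jang et al. spends $\frac12\log n$. We determine the optimal overhead for i.i.d. data. For arbitrary weights $\pi_j$ on the dyadic epochs of the sample size, the radius $x+\frac12\log(1+x)+7$, with $x=\mathrm{KL}(Q\Vert P)+\log\frac1{\delta\pi_j}$, is valid simultaneously for all times and posteriors. Conversely, the radii of every anytime certificate obey a Kraft inequality over recipes and epochs, and our bound matches all radii below $2^j/8$ to within an absolute constant. On long monitoring windows we also find the exact constant: after subtracting the KL penalty, the worst case over all priors and loss laws has the Gumbel limit of a single fair coin. The main tool is a version of Ville's inequality, averaged over bet sizes, that exploits the symmetry of i.i.d. samples.

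## 1 Introduction

An engineer who tunes a test-time scaling pipeline makes two decisions from the same calibration data: which recipe to deploy, and when to stop collecting labels. Li and Long [1] protect both with one inequality. Their main theorem states that, with probability at least $1-\delta$, for all $n$ and all posteriors $Q\ll P$,

$$n\,\mathrm{kl}\big(\hat L_n(Q)\Vert L(Q)\big)\le \mathrm{KL}(Q\Vert P)+\log\frac{2\sqrt n\,n(n+1)}{\delta}.\tag{1}$$

They also show that the KL term is necessary up to $O(\log n)$.

That leaves the cost of the second decision open, and the cost is substantial. In their GSM8K example, choosing the recipe costs $\log4$ nats while the last term of (1) costs $16.9$. Coin betting [2] lowers $2\sqrt n\,n(n+1)$ to about $\sqrt{\pi n}$, which is the best anytime kl bound we know of. For a single mean, however, the law of the iterated logarithm needs only about $\log\log n$ nats. We therefore ask: *what is the smallest radius that survives both posterior selection and optional stopping?*

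The answer is a coding law. The right measure of a radius $r$ is $r-\frac12\log r$. Up to an additive constant, this quantity must pay for $\log(1/\delta)$, for a description of the recipe, and for a description of the dyadic epoch in which calibration stops. Paying for these three is also enough.

**Contributions.**

1. *An anytime certificate for every code on epochs (Theorem 1).* It has coefficient one on the KL term and controls a betting divergence at least as large as kl. Corollary 2 is never worse than (1), and never worse than the kl bound of [2] for $n\ge2$.
2. *Optimality up to a constant (Theorem 3).* A Kraft inequality over recipes and epochs applies to certificates with full access to the data. Upper and lower bounds differ by $O(1)$ nats.
3. *The exact constant on long windows (Theorem 4).* A PAC-Bayes Darling–Erdős law fixes the minimax threshold up to $o(1)$ nats.

## 2 Setup: recipes, epochs, and radii

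We work in the model of [1]. The calibration rows $R_1,R_2,\dots$ are i.i.d. and generate the filtration $(\mathcal F_n)$. Recipe $a\in\mathcal A$ has loss $\ell_i(a)=\ell(a,R_i)\in[0,1]$, where $\ell$ is jointly measurable. Losses within a row may be coupled arbitrarily. Put $L(a)=\mathbb E\ell_1(a)$ and $\hat L_n(a)=\frac1n\sum_{i\le n}\ell_i(a)$, and extend both linearly to distributions $Q$ on $\mathcal A$. Priors do not depend on the data.

We write $\mathrm{kl}$ for binary relative entropy, and $\mathrm{kl}_+^{-1}(q,\varepsilon)=\sup\{p\in[q,1]:\mathrm{kl}(q\Vert p)\le\varepsilon\}$.

**Definition 1 (Epochs and radii).** Epoch $j\ge0$ is $I_j=\{2^j,\dots,2^{j+1}-1\}$. A *radius* is an upper bound on $n\,\mathrm{kl}(\hat L_n\Vert L)$. Its *effective length* is
$$\chi(r)=r-\tfrac12\log r\quad(r\ge1),\qquad \chi(r)=1\quad(r\le1).$$
The function $\chi$ is convex and nondecreasing.

**Definition 2 (Betting divergence).** For $p=L(Q)\in(0,1)$, let
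$$D_n(Q)=\max_{-1/(1-p)\le\theta\le1/p}\ \frac1n\sum_{i\le n}\mathbb E_{a\sim Q}\log\big(1+\theta(\ell_i(a)-p)\big).$$
Set $D_n(Q)=0$ if $p\in\{0,1\}$.

This is the dual form of $\mathrm{KL}_{\inf}$ [3] for the pooled losses. Write $q=\hat L_n(Q)$. Concavity in the loss and the choice $\theta=(q-p)/(p(1-p))$ give $D_n(Q)\ge\mathrm{kl}(q\Vert p)$. Equality holds for binary losses. For losses of small variance, such as normalized token costs, $D_n$ can be much larger.

## 3 One certificate for every forecast of the stopping time

**Theorem 1 (Anytime PAC-Bayes certificate with optimal overhead).** *Fix $\delta\in(0,1)$, weights $\pi_j\ge0$ with $\sum_j\pi_j\le1$, and priors $P_j$. With probability at least $1-\delta$, simultaneously for all $j$, all $n\in I_j$ and all $Q\ll P_j$,*
$$\chi\big(nD_n(Q)\big)\le x+6,\qquad x:=\mathrm{KL}(Q\Vert P_j)+\log\frac1{\delta\pi_j}.\tag{2}$$
*In particular,*
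$$n\,\mathrm{kl}\big(\hat L_n(Q)\Vert L(Q)\big)\le nD_n(Q)\le x+\tfrac12\log(1+x)+7.\tag{3}$$

The statement is simultaneous, so it holds at any data-dependent pair $(\tau,Q_\tau)$. It can replace (1) in the corollaries of [1] on hierarchical priors and costs. All proofs are in the appendix.

### 3.1 Choosing the weights

With no information about the horizon, take $P_j=P$ and $\pi_j=1/\log_2(j+2)-1/\log_2(j+3)$. If the labeling budget is known within one epoch, put all the weight there. The radius then does not depend on $n$.

**Table 1. Radius in excess of $\mathrm{KL}(Q\Vert P)+\log(1/\delta)$.**

| certificate | overhead |
|---|---|
| Li and Long [1] | $\frac52\log n+O(1)$ |
| Jang et al. [2] | $\frac12\log n+O(1)$ |
| Theorem 1, no horizon | $\log\log n+2\log\log\log n+\frac12\log(1+x)+O(1)$ |
| Theorem 1, one epoch | $\frac12\log(1+x)+7$ |

The constant $7$ makes (3) numerically weaker than [2] at moderate sample sizes. One need not choose between them, because the kl bound of [2] leaves part of its failure probability unused. Let $c_n=4^n/\binom{2n}{n}$ for $n\ge2$, which is exactly the factor in [2], and let $c_1=40/19$.

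**Corollary 2 (No loss at small samples).** *Fix $P$, $(\pi_j)$ and $\delta$, and put $x'=\mathrm{KL}(Q\Vert P)+\log\frac{20}{\delta\pi_j}$. With probability at least $1-\delta$, for all $j$, $n\in I_j$ and $Q\ll P$,*
$$n\,\mathrm{kl}\big(\hat L_n(Q)\Vert L(Q)\big)\le\min\Big\{x'+\tfrac12\log(1+x')+7,\ \ \mathrm{KL}(Q\Vert P)+\log\frac{c_n}\delta\Big\}.$$

Since $c_n<2\sqrt n\,n(n+1)$, this is strictly tighter than (1) for every $n$.

### 3.2 Optimality: radii are code lengths for recipes and epochs

**Theorem 3 (Anytime Kraft inequality).** *Let $\mathcal A$ be countable, with independent Bernoulli$(\frac12)$ losses, and let $\delta\le\frac12$. Let $U_n(a)$ be arbitrary functions of the first $n$ rows such that*
$$\mathbb P\{L(a)\le U_n(a)\text{ for all }a,n\}\ge1-\delta.$$
*Suppose the numbers $r_{a,j}\in[1,\infty]$ satisfy $U_n(a)\le\mathrm{kl}_+^{-1}(\hat L_n(a),r_{a,j}/n)$ for all $n\in I_j$. Call $(a,j)$ moderate if $r_{a,j}\le2^j/8$.*

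1. *Kraft inequality:* $\displaystyle\sum_{(a,j)\text{ moderate}}\sqrt{r_{a,j}}\,e^{-r_{a,j}}\le6000\,\delta$.
2. *Completeness: for some choice of $(\pi_j,P_j)$, (3) gives the point mass at $a$ a radius of at most $r_{a,j}+17$ throughout $I_j$, for every moderate pair.*
3. *Entropy: if the reported recipe and stopping epoch form a moderate pair with law $\rho$, then $\mathbb E\,\chi(r_{a,j})\ge H(\rho)+\log(1/\delta)-9$. With $\pi_jP_j(a)=\rho(a,j)$, (2) achieves $H(\rho)+\log(1/\delta)+6$.*

Both overhead terms in Table 1 are therefore needed. Take $M$ recipes that share the radius $r_j$ in epoch $j$. By part 1, among any $J$ moderate epochs there is one with
$$r_j-\tfrac12\log r_j\ge\log M+\log J+\log(1/\delta)-9.$$
Taking $J\asymp\log n$ gives the iterated logarithm. Taking $J=1$ and $\log M\approx2^j/16$ shows that an overhead independent of the KL term must be at least $\frac12\log n-O(1)$. So [2] is optimal among such overheads, and dependence on the KL term is what allows Theorem 1 to improve on it.

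### 3.3 The exact price of a long window

Fix one prior $P$ and define the excess statistic
$$T_n=\sup_{Q:\,\mathrm{KL}(Q\Vert P)<\infty}\Big\{\chi\big(n\,\mathrm{kl}(\hat L_n(Q)\Vert L(Q))\big)-\mathrm{KL}(Q\Vert P)\Big\}.$$

**Theorem 4 (PAC-Bayes Darling–Erdős law).** *For every $y\in\mathbb R$,*
$$\lim_{N/m\to\infty}\ \sup\ \mathbb P\Big\{\max_{m\le n\le N}T_n>\log\frac{\log(N/m)}{\sqrt\pi}+y\Big\}=1-\exp(-e^{-y}).$$
*The supremum is over all recipe spaces, priors and i.i.d. loss laws. For each fixed $M\ge1$, the limit is attained by $M$ independent fair coins with a uniform prior and point-mass posteriors.*

At confidence $1-\delta$, the smallest constant that can be added to $\mathrm{KL}(Q\Vert P)$ to bound $\chi(n\,\mathrm{kl})$ on $[m,N]$ is thus
$$\log\log\frac Nm-\frac12\log\pi-\log\log\frac1{1-\delta}+o(1).$$
The error term is uniform in the starting time $m$ and in the size of the KL term.

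### 3.4 Why one mixture martingale is not enough

The usual proof attaches to each recipe a nonnegative statistic of mean at most one, chosen without reference to the prior. It then applies Markov's or Ville's inequality and a change of measure. To give the one-epoch case of Theorem 1, that statistic would have to exceed a constant times $e^{\chi(r)}$ whenever $r=n\,\mathrm{kl}(\hat L_n\Vert L)$ exceeds some $r_0(\delta)$.

For a fair coin this is impossible. Put $b=n(1-2\hat L_n)$, so that $b^2/(2n)\le r\le b^2/n$. By (F3) below, each attainable $b$ with $|b|\ge\sqrt{2nr_0}$ contributes at least $1/(\sqrt2|b|)$ to the mean of $e^{\chi(r)}$. These contributions add up to order $\log n$.

We instead keep a separate martingale for each bet size. We show that during one epoch the crossing probabilities of *all* bet sizes share a single budget (Lemma C.2).

> **Takeaway.** Declare a code for the recipe and the stopping epoch. Its length plus $\log(1/\delta)$, corrected by half a logarithm, is the optimal radius up to a constant.

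## 4 Related work

**Time-uniform PAC-Bayes bounds.** The kl form is due to Langford, Seeger and Maurer [4, 5], and we use Catoni's exponential family of bounds [6]. Besides [1], the closest result is that of Jang et al. [2]. Chugg et al. [7] stitch reverse submartingales, keeping Maurer's factor and losing a constant multiple of the KL term. Balsubramani [8] gives an iterated-logarithm bound of Bernstein type with non-sharp constants. Whether Maurer's factor can be dropped at a fixed sample size [9] is a separate question, which we do not address.

**Boundaries for one mean.** The weight $\sqrt r\,e^{-r}$ is classical. It appears in the Kolmogorov–Erdős integral test [10] and the Darling–Erdős theorem [11], which is the one-coin case of Theorem 4. Non-asymptotic boundaries come from mixtures [12, 13] and from peeling over epochs [14, 15]. Garivier [15] obtains the $\sqrt r$ factor when the rate function is log-concave. Agrawal and Ramdas [16] combine $\log n$ and $\log\log n$ regret for betting on bounded data. What is new here is uniformity over posteriors at an $O(1)$ or $o(1)$ additional cost.

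**Codes and tools.** The Kraft viewpoint on certificates comes from [1], which builds on Langford [17]. Their inequality concerns the least radius at a fixed $n$, while ours concerns the radius guaranteed over an epoch. Lemma B.1 is the maximal-correlation bound of Dembo, Kagan and Shepp [18]. Following a concave function along a noise semigroup is a standard technique. Corollary 2 uses the Krichevsky–Trofimov mixture [19] with extra mass at the boundary, an idea of Xie and Barron [20].

## 5 Discussion

For i.i.d. calibration data, stopping is priced like one more coordinate of the recipe, recorded at dyadic resolution. The freedom to stop anywhere inside an epoch accounts for the remaining half logarithm. Theorem 3 shows that no other design, including weighted unions of confidence sequences, can guarantee moderate radii that are smaller by more than a constant. It remains open to find the best constant on short windows.

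# Appendix

## A Map of results and conventions

Lemmas B.1 and C.1 give the maximal inequality of Lemma C.2. With Lemma B.2, this yields Theorem 1. Lemmas B.1 and D.1 give Theorem 3. Appendix E sharpens Lemma C.2 for small bets and proves Theorem 4.

We write $p_a=L(a)$, $K=\mathrm{KL}(Q\Vert P)$ and $[n]=\{1,\dots,n\}$, and we may assume $K<\infty$. By Tonelli's theorem, almost surely $\ell_i(a)=p_a$ for all $i$ and $P$-almost all $a$ with $p_a\in\{0,1\}$. Posteriors with $L(Q)\in\{0,1\}$ then have zero divergence and can be ignored.

We use three standard facts.

- **(F1)** Donsker–Varadhan: for bounded measurable $\psi$, $\log\mathbb E_Pe^\psi=\sup_Q\{\mathbb E_Q\psi-\mathrm{KL}(Q\Vert P)\}$.
- **(F2)** Ville: a nonnegative martingale of mean at most $\mu$ ever reaches $u$ with probability at most $\mu/u$.
- **(F3)** $\mathbb P\{\mathrm{Bin}(n,p)=k\}\ge e^{-n\,\mathrm{kl}(k/n\Vert p)}/\sqrt{2n}$ [1, App. B].

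The function $\chi(n\,\mathrm{kl}(\cdot\Vert\cdot))$ is convex and lower semicontinuous, so it is a countable supremum of affine functions. By (F1), $T_n$ is therefore a measurable, symmetric function of the first $n$ rows.

## B Auxiliary results

**Lemma B.1 (Symmetry forces decorrelation; [18]).** *Let $k\le l$ and let $X,Y$ be square integrable. Suppose $X$ is $\mathcal F_k$-measurable and $Y$ is invariant under permutations of the first $l$ rows. Then $|\mathrm{Cov}(X,Y)|\le\sqrt{k/l}\,\sqrt{\mathrm{Var}X\,\mathrm{Var}Y}$.*

*Proof.* Take the Hoeffding decomposition of the symmetric function $\mathbb E[Y|\mathcal F_l]$. Let $v_d$ be the common variance of its components of order $d\ge1$. Then
$$\mathrm{Var}\,\mathbb E[Y|\mathcal F_k]=\sum_d\binom kdv_d\le\frac kl\sum_d\binom ldv_d\le\frac kl\mathrm{Var}Y.$$
Apply Cauchy–Schwarz. ∎

For a function $F$ on $[0,1]$ and $t_*\in(0,1]$, define
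$$\mathcal J(F,t_*)=\frac1{t_*}\int_0^{t_*}\frac{e^{F(t)}}{\sqrt{1-t}}\,dt.$$
Substitute $z=\sqrt{1-t}$, $z_*=\sqrt{1-t_*}$ and $w=(z-z_*)/(1-z_*)$. This gives
$$\mathcal J(F,t_*)=A\int_0^1e^{F}\,dw,\qquad A=\frac2{1+z_*}\ge1.\tag{4}$$

**Lemma B.2 (Uniform Laplace bound).** *Let $F(t)=\int\log(1-t+ty)\,\mu(dy)$, where $\mu$ is a finite measure with bounded support in $[0,\infty)$. If $F$ attains its maximum $r\ge1$ over $[0,1]$ at $t_*$, then $\mathcal J(F,t_*)\ge\frac23e^{\chi(r)}$.*

*Proof.* We claim that $r-F\le Arw^2$ on $[0,t_*]$. If $t_*=1$, concavity and $F(0)=0$ give $r-F(t)\le r(1-t)=rw^2$.

If $t_*<1$, then $F'(t_*)=0$. Subtracting this from $F'(t)$ gives
$$F'(t)=\frac{t_*-t}{1-t}\,G(t),\qquad G(t)=\int\frac{(y-1)^2}{1-t_*+t_*y}\cdot\frac{1-t}{1-t+ty}\,\mu(dy).$$
The function $G$ is nonnegative and nonincreasing. In the variable $z$,
$$r-F(t)=\int_{z_*}^z\Big(1+\frac{z_*}\zeta\Big)\,2(\zeta-z_*)\,G(1-\zeta^2)\,d\zeta.$$
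Let $B(z)$ be the same integral without its first factor. That factor lies in $[1+z_*,2]$, so $r-F(t)\le2B(z)$ and $r\ge(1+z_*)B(1)$. Since $G(1-\zeta^2)$ is nondecreasing in $\zeta$, we have $B(z)\le w^2B(1)$. This proves the claim.

By (4), $\mathcal J\ge e^r\sqrt{A/r}\int_0^{\sqrt{Ar}}e^{-w^2}dw\ge\frac23e^r/\sqrt r$. ∎

## C Anytime certificates

### C.1 Ville's inequality across bet sizes

Fix a prior $P$ and a probability measure $\nu$ on $(0,\infty)$. For a finite set $S$ of rows and $\sigma>0$, define
$$W_S(a,\theta)=\prod_{i\in S}\big(1+\theta(\ell_i(a)-p_a)\big),\qquad Z_S(\sigma)=\mathbb E_{a\sim P}\int\mathbf 1\{\sigma\xi p_a\le1\}\,W_S(a,\sigma\xi)\,\nu(d\xi).$$
A subscript $n$ means $S=[n]$. For each $\sigma$, $(Z_n(\sigma))$ is a nonnegative martingale of mean at most one, and $Z_n(\sigma)$ is symmetric in its rows.

Let $\phi:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, and put $g_n(\sigma)=\mathbb E\phi(Z_n(\sigma))$. Then $0\le g_n\le g_{n-1}\le\phi(1)$.

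**Lemma C.1 (Budget of one observation).** *For $n\ge1$,*
$$\int_0^\infty\big(g_{n-1}(\sigma)-g_n(\sigma)\big)\frac{d\sigma}\sigma\le\frac{\phi(1)}n.$$

*Proof.* Fix $\rho\in(0,1)$. Let $S\subseteq[n]$ contain each index independently with probability $\rho$. Multiplying the identities $1+\rho c=(1-\rho)+\rho(1+c)$ gives $W_n(a,\rho\theta)=\mathbb E_SW_S(a,\theta)$. Shrinking $\sigma$ only enlarges the indicator, so $Z_n(\rho\sigma)\ge\mathbb E_SZ_S(\sigma)$.

Since $Z_S$ has the law of $Z_{|S|}$, Jensen's inequality gives
$$g_n(\rho\sigma)\ge\mathbb E_S\,g_{|S|}(\sigma)\ge\rho^ng_n(\sigma)+(1-\rho^n)g_{n-1}(\sigma).$$
Hence $(1-\rho^n)(g_{n-1}-g_n)(\sigma)\le g_n(\rho\sigma)-g_n(\sigma)$.

Integrate against $d\sigma/\sigma$ over $[\alpha,\beta]$. The right side becomes
$$\int_{\rho\alpha}^\alpha g_n\frac{d\sigma}\sigma-\int_{\rho\beta}^\beta g_n\frac{d\sigma}\sigma\le\phi(1)\log\frac1\rho.$$
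Let $\alpha\to0$ and $\beta\to\infty$, and then $\rho\to1$. ∎

**Lemma C.2 (Scale-averaged Ville inequality).** *For integers $1\le m\le N$ and $u>3$,*
$$\int_0^\infty\mathbb P\Big\{\max_{m\le n\le N}Z_n(\sigma)\ge u\Big\}\frac{d\sigma}\sigma\le\frac{8\log(2N/m)}{u-3}.$$

*Proof.* Take $\phi(z)=z/(z+u)$. Fix $\sigma$ and write $\Phi_n=\phi(Z_n(\sigma))$. Let $\tau$ be the first $n\in[m,N]$ with $Z_n\ge u$, and let $\tau=N$ if there is none.

*Step 1: Concavity controls increments.* For $z,z'\ge0$,
$$\phi(z)+\phi'(z)(z'-z)-\phi(z')=\frac{u(z'-z)^2}{(z+u)^2(z'+u)}\ge(\phi(z')-\phi(z))^2.$$
Put $z=Z_\tau$ and $z'=Z_{2N}$. Optional sampling gives
$$\mathbb E(\Phi_\tau-\Phi_{2N})^2\le\mathbb E\Phi_\tau-g_{2N}\le g_m-g_{2N}.$$

*Step 2: Symmetry controls the variance.* The variable $\Phi_\tau$ is $\mathcal F_N$-measurable, and $\Phi_{2N}$ is symmetric in $2N$ rows. Let $s_1,s_2$ be their standard deviations. By Lemma B.1,
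$$\mathrm{Var}(\Phi_\tau-\Phi_{2N})\ge s_1^2+s_2^2-\sqrt2\,s_1s_2\ge s_1^2/2.$$
So $\mathrm{Var}\,\Phi_\tau\le2(g_m-g_{2N})$.

*Step 3: Integration.* A crossing forces $\Phi_\tau\ge\frac12$, whereas $\mathbb E\Phi_\tau\le\phi(1)=1/(u+1)$. By Chebyshev's inequality, the crossing probability is at most
$$\frac{8(u+1)^2}{(u-1)^2}\,(g_m-g_{2N}).$$
Summing Lemma C.1 over $m<n\le2N$ bounds the integral of $g_m-g_{2N}$ by $\log(2N/m)/(u+1)$. Finally, $(u+1)(u-3)\le(u-1)^2$. ∎

### C.2 Passing to posteriors

For $Q$ with $p=L(Q)\in(0,1)$, define
$$F_{n,Q}(t)=\sum_{i\le n}\mathbb E_Q\log\big(1-t+t\,\ell_i(a)/p\big),\qquad 0\le t\le1.$$
Catoni's statistic is a recipe-dependent bet:
$$C_n(a,s):=\prod_{i\le n}\frac{1+s\ell_i(a)}{1+sp_a}=W_n\Big(a,\frac s{1+sp_a}\Big),\qquad s>0.$$
By (F1) and concavity of $\log(1+sp_a)$ in $p_a$,
$$\mathbb E_PC_n(a,s)\ge\exp\Big\{F_{n,Q}\Big(\frac{sp}{1+sp}\Big)-K\Big\}.\tag{5}$$

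**Proposition C.3.** *Let $1\le m\le N$, $u>3$ and $u'>0$. Outside an event of probability at most*
$$\frac{8\log(2N/m)}{(u-3)\log24}+\frac1{u'},$$
*we have $e^{-K}\mathcal J(F_{n,Q},t_*)<4\pi(u+u')$ for all $n\in[m,N]$, all $Q$ and all $t_*\in(0,1]$.*

*Proof.* Take $\nu(d\xi)=d\xi/(\pi\sqrt\xi(1+\xi))$. Define two further nonnegative martingales of mean at most one:
$$Y_n(\sigma)=\mathbb E_P\int\frac{C_n(a,\sigma\xi)}{\sqrt{1+\sigma p_a}}\,\nu(d\xi),\qquad V_n=\mathbb E_P\,\mathbf 1\{p_a>0\}\int_0^1\frac{W_n(a,t/p_a)}{\pi\sqrt{t(1-t)}}\,dt.$$
For $c>0$ and $\xi\sim\nu$, the variable $t=c\xi/(1+c\xi)$ has density
$$\omega_c(t)=\frac{\sqrt c}{\pi\sqrt{t(1-t)}\,(t+c(1-t))}.$$

*Step 1: $Y_n(\sigma)\le Z_n(\sigma)+V_n$.* If $p_a=0$, recipe $a$ contributes equally to $Y_n$ and $Z_n$. Otherwise put $c=\sigma p_a$. In each of the three martingales, its contribution is an integral of $W_n(a,t/p_a)\ge0$ over $t\in(0,1)$. The respective densities are
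$$\frac{\omega_c(t)}{\sqrt{1+c}},\qquad\frac{\sqrt c}{\pi\sqrt t\,(t+c)},\qquad\frac1{\pi\sqrt{t(1-t)}}.$$
Since $(1+c)(t+c(1-t))\ge t+c$,
$$\frac1{t+c(1-t)}\le\frac{1-t}{t+c}+1.$$
Multiply by $\sqrt{c/(1+c)}\big/\big(\pi\sqrt{t(1-t)}\big)$. It follows that the first density is at most the sum of the other two.

*Step 2: A lower bound on $Y_n$.* Put $c=\sigma p$ and $\kappa=c/t_*$. Repeating the proof of (5) with the additional factor $(1+\sigma p_a)^{-1/2}$ gives
$$Y_n(\sigma)\ge\frac{e^{-K}}{\sqrt{1+c}}\int_0^1e^{F_{n,Q}(t)}\omega_c(t)\,dt.$$
For $t\le t_*$ we have $\omega_c(t)\ge\sqrt c\big/\big(\pi\sqrt{t_*}(t_*+c)\sqrt{1-t}\big)$. Also $c\le\kappa$. Therefore
$$Y_n(\sigma)\ge\frac{\sqrt\kappa}{\pi(1+\kappa)^{3/2}}\,e^{-K}\mathcal J(F_{n,Q},t_*).\tag{6}$$
The prefactor is unimodal in $\kappa$. Its values at the endpoints of $[\frac1{12},2]$ show that it is at least $1/(4\pi)$ on that interval.

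*Step 3: Conclusion.* By (F2), $V_n<u'$ for all $n$ outside an event of probability at most $1/u'$. Off that event, a violation forces $Z_n(\sigma)\ge u$ on a $\sigma$-interval of logarithmic length $\log24$. Apply Markov's inequality to
$$\int_0^\infty\mathbf 1\Big\{\max_{m\le n\le N}Z_n(\sigma)\ge u\Big\}\frac{d\sigma}\sigma,$$
whose mean is bounded by Lemma C.2. ∎

### C.3 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* Epochs with $\pi_j=0$ are trivial. Fix another epoch and put $\alpha=\delta\pi_j$. Apply Proposition C.3 on $I_j$ with prior $P_j$, $u=3+11/\alpha$ and $u'=5.5/\alpha$. Since $8\log4/\log24<3.5$, the exceptional probability is at most $\alpha/2$. Moreover, $4\pi(u+u')<246/\alpha$.

Let $r_+=\max_tF_{n,Q}(t)$. If $r_+\ge1$, Lemma B.2 gives
$$e^{\chi(r_+)}\le369\,e^K/\alpha<e^{x+6}.$$
If $r_+<1$, then $\chi(r_+)=1\le x+6$.

The same argument for the losses $1-\ell_i(a)$ bounds the corresponding maximum $r_-$. Substituting $t=p\theta$ for $\theta\ge0$ and $t=-(1-p)\theta$ for $\theta\le0$ shows that $nD_n(Q)=\max(r_+,r_-)$. A union bound over both signs and all epochs proves (2).

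Finally, $r_0=x+\frac12\log(1+x)+7$ is at most $7(1+x)$. Hence $\chi(r_0)\ge x+7-\frac12\log7>x+6$, which gives (3). ∎

*Proof of Corollary 2.* Theorem 1 at level $\delta/20$ gives the first entry of the minimum. It suffices to prove the second with failure probability $19\delta/20$.

*Step 1: A mixture of mass $19/20$.* Let $\mu$ be $\frac45$ times the arcsine law on $[0,1]$, plus atoms of mass $\frac3{40}$ at $0$ and at $1$. We claim that
$$\int v^k(1-v)^{n-k}\mu(dv)\ge c_n^{-1}\max_vv^k(1-v)^{n-k},\qquad0\le k\le n.\tag{7}$$
For $n=1$, both sides equal $19/40$.

For $n\ge2$, put $b_k=\Gamma(k+\frac12)e^k/k^k$ with $0^0=1$. Under the arcsine law alone, the ratio of the integral to the maximum is $b_kb_{n-k}/(b_0b_nc_n)$. The digamma inequality $\psi(s+\frac12)>\log s$ and Stirling's formula show that $b_k$ increases to $\sqrt{2\pi}$. So for $0<k<n$,
$$\frac{b_kb_{n-k}}{b_0b_n}\ge\frac{b_1^2}{b_0\sqrt{2\pi}}=\frac{e^2}{4\sqrt2}>\frac54,$$
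which gives (7). For $k\in\{0,n\}$, (7) reads $\frac4{5c_n}+\frac3{40}\ge\frac1{c_n}$. This holds because $c_n\ge8/3$.

*Step 2: Betting.* For $p_a\in(0,1)$, let
$$B_n(a,v)=\prod_{i\le n}\Big(\frac{v\,\ell_i(a)}{p_a}+\frac{(1-v)(1-\ell_i(a))}{1-p_a}\Big),$$
and otherwise let $B_n=1$. This is a martingale of mean one and a nonnegative combination of the monomials in (7). The weighted AM–GM inequality gives $B_n(a,\hat L_n(a))\ge e^{n\,\mathrm{kl}(\hat L_n(a)\Vert p_a)}$. Thus
$$\int B_n\,d\mu\ge c_n^{-1}e^{n\,\mathrm{kl}(\hat L_n(a)\Vert p_a)}.$$

By (F2), $\mathbb E_P\int B_n\,d\mu<1/\delta$ for all $n$, except with probability at most $19\delta/20$. Now apply (F1), after truncation, and the joint convexity of kl. ∎

## D Every valid radius is a code length

**Lemma D.1 (Crossing within an epoch).** *For fair-coin losses, $m=2^j$ and $1\le r\le m/8$,*
$$\mathbb P\big\{\exists n\in I_j:\ \hat L_n<\tfrac12,\ \ n\,\mathrm{kl}(\hat L_n\Vert\tfrac12)>r\big\}\ge\frac{\sqrt r\,e^{-r}}{360}.$$

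*Proof.* The process $S_n=n(1-2\hat L_n)$ is a simple random walk. Put $I(z)=\mathrm{kl}(\frac{1-z}2\Vert\frac12)$. Then $I'=\operatorname{artanh}$ and $z^2/2\le I(z)\le z^2$.

*Step 1: The boundary.* For real $t\in[m,2m]$, define $\beta(t)>0$ by $tI(\beta(t)/t)=r$. Then $z=\beta(t)/t$ lies in $[\sqrt{r/(2m)},\frac12]$. Convexity of $I'$ on $[0,1)$ gives $I(z)\le zI'(z)/2$. Hence
$$\beta'(t)=z-\frac{I(z)}{I'(z)}\ge\gamma:=\sqrt{\frac r{8m}},\qquad\gamma\le\tfrac18.$$

For even $n\in I_j$, let $k_n$ be the least even integer above $\beta(n)$. Since $m\ge8$, we have $k_n/n\le\frac34$. Thus $nI(k_n/n)\le r+2I'(\frac34)=r+\log7$. By (F3),
$$\mathbb P\{S_n=k_n\}\ge\frac{e^{-r}}{14\sqrt m}.$$

*Step 2: Escape below a line.* The walk $X_k=\gamma k-S_k$ satisfies $\mathbb E\max_{0\le k\le l}X_k\ge\gamma l$. Its maximum rises by at most $1+\gamma$ at each strict record. By time reversal, $k$ is a strict record with probability $\mathbb P\{X_1,\dots,X_k>0\}$. Averaging over $k\le l$ and letting $l\to\infty$ gives
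$$\mathbb P\{S_k<\gamma k\text{ for all }k\ge1\}\ge\frac\gamma{1+\gamma}\ge\frac{8\gamma}9.$$

*Step 3: Last exits.* For even $n\in I_j$, let $E_n$ be the event that $S_n=k_n$, the next two steps go down, and $S_{n+2+k}-S_{n+2}<\gamma k$ for all $k\ge1$. On $E_n$ the walk is above $\beta$ at time $n$, and at or below $\beta$ on $[n+2,2m]$. These $m/2$ events are therefore disjoint, and each implies a crossing. Their total probability is at least
$$\frac m2\cdot\frac{e^{-r}}{14\sqrt m}\cdot\frac14\cdot\frac{8\gamma}9=\frac{\sqrt r\,e^{-r}}{126\sqrt8}\ge\frac{\sqrt r\,e^{-r}}{360}.\qquad∎$$

*Proof of Theorem 3.* *Part 1.* For a moderate pair, let $A_{a,j}$ be the event of Lemma D.1 for recipe $a$ and radius $r_{a,j}$. On this event, $U_n(a)<\frac12=L(a)$ for some $n$. Let $X$ count the events that occur among a finite set of moderate pairs. Then $\mathbb P\{X>0\}\le\delta$.

Events for different recipes are independent. For $i<j$, the event $A_{a,i}$ lies in $\mathcal F_{2^{i+1}}$, and $A_{a,j}$ is invariant under permutations of the first $2^j$ rows. By Lemma B.1, their covariance is at most
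$$2^{-(j-i-1)/2}\cdot\tfrac12\big(\mathbb P(A_{a,i})+\mathbb P(A_{a,j})\big).$$
Therefore
$$\mathrm{Var}X\le\Big(1+2\sum_{d\ge0}2^{-d/2}\Big)\mathbb EX\le8\,\mathbb EX.$$

Cauchy–Schwarz gives $\delta\ge(\mathbb EX)^2/\mathbb EX^2\ge\mathbb EX/(\mathbb EX+8)$. Since $\delta\le\frac12$, this implies $\mathbb EX\le16\delta$. Apply Lemma D.1, note that $16\cdot360<6000$, and take the supremum over finite sets.

*Part 2.* By part 1, $\Pi(a,j)=e^{-\chi(r_{a,j})}/(6000\delta)$ is a sub-probability on the moderate pairs. Factor it as $\pi_jP_j(a)$. With $r=r_{a,j}$, the point mass at $a$ has $x=\chi(r)+\log6000$. Then $1+x\le10.7r$, so the radius in (3) is at most $r+8.7+\frac12\log10.7+7<r+17$.

*Part 3.* Gibbs' inequality gives $\mathbb E_\rho\log(1/\Pi)\ge H(\rho)$, which is the lower bound. The upper bound follows by averaging (2). ∎

## E The exact constant

Throughout this appendix, $\Lambda=\log(N/m)$.

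### E.1 A sharp maximal inequality for small bets

**Lemma E.1.** *For each $\eta>0$ there are $\sigma_0\in(0,\frac12)$, $u_0$ and $C$, depending only on $\eta$, with the following property. If $\nu$ is supported in $(0,1]$ and $u\ge u_0$, then*
$$\int_0^{\sigma_0}\mathbb P\Big\{\max_{m\le n\le N}Z_n(\sigma)\ge u\Big\}\frac{d\sigma}\sigma\le\frac{(1+\eta)\Lambda/2+C}u.$$

*Proof.* For an integer $k\ge2$, take $\phi(z)=z(1+(z/u)^k)^{-1/k}$. This function is increasing and concave, with $\phi(z)\le\min(z,u)$ and $\phi(u)=2^{-1/k}u$. Also,
$$|\phi''(z)|=\frac{k+1}u\,(z/u)^{k-1}\big(1+(z/u)^k\big)^{-2-1/k}.$$
So $\log|\phi''|$ is $(k+2)$-Lipschitz as a function of $\log z$.

*Step 1: Halving the budget.* For $\sigma\le\sigma_0$, the indicator in $Z_n$ equals one. Thus $Z_n$ is a positive polynomial in $\sigma$, and
$$\sigma\,\partial_\sigma Z_n=\sum_{i\le n}\big(Z_n-Z_{[n]\setminus\{i\}}\big).$$
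Put $\Delta=Z_n-Z_{n-1}$, so that $|\Delta|\le\sigma_0Z_{n-1}$. Symmetry and the martingale property give
$$-\sigma g_n'(\sigma)=n\,\mathbb E\big[(\phi'(Z_{n-1})-\phi'(Z_n))\Delta\big],$$
$$g_{n-1}-g_n=\mathbb E\big[\phi(Z_{n-1})+\phi'(Z_{n-1})\Delta-\phi(Z_n)\big].$$

The two integrands equal $|\phi''(\zeta)|\Delta^2$ and $\frac12|\phi''(\zeta')|\Delta^2$, for some $\zeta,\zeta'$ between $Z_{n-1}$ and $Z_n$. With $\lambda=(1-\sigma_0)^{-(k+2)}$, it follows that $g_{n-1}-g_n\le-\lambda\sigma g_n'/(2n)$. Integrating and summing over $m<n\le N$ gives
$$\int_0^{\sigma_0}(g_m-g_N)\frac{d\sigma}\sigma\le\frac{\lambda\Lambda}2.$$

*Step 2: Crossings.* Let $E$ be the crossing event, and define $\tau$ as in Lemma C.2. Then
$$g_m-g_N\ge\mathbb E\big[(\phi(Z_\tau)-\phi(Z_N))\mathbf 1_E\big]\ge\big(2^{-1/k}-\tfrac1k\big)u\,\mathbb P(E)-u\,\mathbb P\{Z_N\ge u/k\}.$$
For $u\ge6k$, Lemma C.2 with $m=N$ bounds the integral of $u\,\mathbb P\{Z_N\ge u/k\}$ by $12k$. The integral in the statement is therefore at most
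$$\frac{\lambda\Lambda/2+12k}{(2^{-1/k}-1/k)\,u}.$$
Choose $k$ large, and then $\sigma_0$ small. ∎

### E.2 The tail of the excess statistic

**Proposition E.2.** *For each $\eta>0$ there are $C$ and $h_0$, depending only on $\eta$, such that for every problem, every window and all $h\ge h_0$,*
$$\mathbb P\Big\{\max_{m\le n\le N}T_n>h\Big\}\le\Big(\frac{(1+\eta)\Lambda}{\sqrt\pi}+C\Big)e^{-h}.$$

*Proof.* By the symmetry $\ell\mapsto1-\ell$, it suffices to prove half of this bound for violations with $q=\hat L_n(Q)>p=L(Q)$. Put $r=n\,\mathrm{kl}(q\Vert p)$. A violation means $\chi(r)-K>h$, and hence $r>h$ once $h_0>1$.

Concavity in the loss gives
$$F_{n,Q}(t)\ge F_0(t):=nq\log(1-t+t/p)+n(1-q)\log(1-t).$$
The function $F_0$ has the form required in Lemma B.2. It attains its maximum $r$ at $t_*=(q-p)/(1-p)$. Put $\theta_*=t_*/p$.

Take $\sigma_0$ from Lemma E.1 with parameter $\eta/2$. Choose a small $\epsilon\le\sigma_0/6$, then a large $\Theta$, and then a large $h_0$. Constants hidden in $O(\cdot)$ are absolute.

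*Case 1: $\theta_*\le\epsilon$.* Let $f(s)=F_0(sp/(1+sp))$. Its maximizer is $s_*=\theta_*/(1-t_*)\le2\epsilon$. With $b=np(1-q)$,
$$f'(s)=\frac{b(s_*-s)}{(1+s)(1+sp)}.$$
Hence $r-f(s)\le b(s-s_*)^2/2$ and $r\ge bs_*^2/(2(1+2\epsilon)^2)$. Together these give
$$f(s_*(1+w))\ge r-r(1+2\epsilon)^2w^2.$$

Take $\nu(d\xi)=d\xi/\xi$ on $[1/e,1]$. For $\sigma\le1$,
$$Z_n(\sigma)=\mathbb E_P\int_{\sigma/e}^\sigma W_n(a,\theta)\frac{d\theta}\theta.$$
For each recipe, substitute $\theta=s/(1+sp_a)$, where $s=s_*(1+w)$ and $|w|\le\epsilon$. Then
$$\theta\in[(1-4\epsilon)s_*,(1+\epsilon)s_*],\qquad\frac{d\theta}\theta\ge\frac{dw}{(1+\epsilon)(1+3\epsilon)}.$$
By (5), every $\sigma\in[(1+\epsilon)s_*,\,e(1-4\epsilon)s_*]$ satisfies
$$Z_n(\sigma)\ge(1-O(\epsilon))\,e^{r-K}\int_{-\epsilon}^\epsilon e^{-r(1+2\epsilon)^2w^2}dw\ge(1-O(\epsilon))\sqrt\pi\,e^h.$$
The second inequality uses $r>h_0$.

This interval lies in $(0,\sigma_0]$ and has logarithmic length $1-O(\epsilon)$. By Lemma E.1 and Markov's inequality, Case 1 has probability at most
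$$\Big((1+O(\epsilon))\frac{(1+\eta/2)\Lambda}{2\sqrt\pi}+C\Big)e^{-h}.$$

*Case 2: $\epsilon<\theta_*\le\Theta$.* Use (6) with $\sigma=1$, so that $\kappa=1/\theta_*$. Lemma B.2 applied to $F_0$ gives $Y_n(1)\ge c(\epsilon,\Theta)e^h$ with $c(\epsilon,\Theta)>0$. By (F2), this has probability at most $e^{-h}/c(\epsilon,\Theta)$.

*Case 3: $\theta_*>\Theta$.* Here $q/p=1+\theta_*-t_*\ge\Theta$. Since $(1-q)\log(1-q)\ge-q$, we get $r\ge nq(\log\Theta-1)$.

Use the variables $z,z_*,w$ of (4), and put $v=p+t(1-p)$. Then
$$t_*-t\le2z(z-z_*)\le2zt_*w.$$
For $0<w\le\frac14$, this gives $t\ge t_*/2$ and hence $v\ge q/2$. Using also $t_*\le q$,
$$r-F_0(t)=n\,\mathrm{kl}(q\Vert v)\le\frac{n(q-v)^2}{v(1-v)}\le\frac{n(t_*-t)^2}{vz^2}\le8nqw^2\le\frac{8rw^2}{\log\Theta-1}.$$
By (4), for $\Theta$ and then $h_0$ large enough,
$$\mathcal J(F_0,t_*)\ge e^r\int_0^{1/4}e^{-8rw^2/(\log\Theta-1)}dw\ge\frac{e^{\chi(r)}}\epsilon.$$
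Proposition C.3 with $u=u'=e^h/(8\pi\epsilon)$ bounds the probability of Case 3 by $O(\epsilon)(\Lambda+1)e^{-h}$.

Adding the three cases, with $\epsilon$ small enough, proves the claim. ∎

### E.3 Proof of Theorem 4

Put $h=\log(\Lambda/\sqrt\pi)+y$.

*Upper bound.* Fix integers $k>e^{-y}$ and $R\ge2$, and put $m_i=\lceil me^{i\Lambda/k}\rceil$. Cover the window by the blocks $[m_{i-1},m_i/R]$ and the gaps $(m_i/R,m_i]$, for $1\le i\le k$. Let $E_i$ be the event that $T_n\le h$ throughout block $i$.

Each block has logarithmic length at most $\Lambda/k$, and each gap at most $\log R$. By Proposition E.2, $\mathbb P(E_i)\ge1-e^{-y}/k-o(1)$, and a violation occurs in a gap with probability $o(1)$. Both error terms are uniform over problems and over $m$.

The event $E_1\cap\dots\cap E_{i-1}$ depends only on the first $\lfloor m_{i-1}/R\rfloor$ rows. The event $E_i$ is invariant under permutations of the first $m_{i-1}$ rows. Repeated use of Lemma B.1 gives
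$$\mathbb P\Big\{\max_{m\le n\le N}T_n\le h\Big\}\ge\Big(1-\frac{e^{-y}}k\Big)^k-\frac k{\sqrt R}-o(1).$$
Let $\Lambda\to\infty$, then $R\to\infty$, and then $k\to\infty$.

*Lower bound.* For Brownian motion $B$, put $\xi_T=\sup_{1\le t\le T}|B_t|/\sqrt t$. The two-sided Darling–Erdős theorem [11] states that
$$\mathbb P\Big\{\sqrt{2\log\log T}\;\xi_T\le2\log\log T+\tfrac12\log\log\log T-\tfrac12\log\pi+y\Big\}\to\exp(-e^{-y}).$$
Squaring shows that $\chi(\xi_T^2/2)-\log(\log T/\sqrt\pi)$ has the same Gumbel limit.

By [21], a simple random walk can be coupled with $B$ so that $\sup_{t\ge2}|S_{\lfloor t\rfloor}-B_t|/\log t<\infty$ almost surely. With $m'=m\Lambda$,
$$\max_{m\le n\le N}\frac{|S_n|}{\sqrt n}\ge\sup_{m'\le t\le N}\frac{|B_t|}{\sqrt t}-O_{\mathbb P}(\Lambda^{-1/4}).$$
The supremum on the right has the law of $\xi_{N/m'}$. It is $O_{\mathbb P}(\sqrt{\log\Lambda})$, so the error is $o_{\mathbb P}(1)$ after squaring. Also $\log(N/m')\sim\Lambda$.

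Pinsker's inequality gives $n\,\mathrm{kl}(\hat L_n\Vert\frac12)\ge S_n^2/(2n)$. So, for one coin, $\chi(n\,\mathrm{kl})$ stays at or below $h+\log M$ throughout the window with probability at most $\exp(-e^{-y}/M)+o(1)$. For $M$ independent coins under the uniform prior, each point mass has $K=\log M$. The probability of no violation is therefore at most $\exp(-e^{-y})+o(1)$. ∎

## F Scope

The proofs use i.i.d. rows in an essential way, and we make no claim for martingale data. Optimality refers to radii guaranteed over an epoch and at most $2^j/8$. A certificate that favors particular times or empirical risks can be smaller there.

Our divergence $D_n$ pools the losses under $Q$. We do not improve the form of the inequality in [2] that optimizes a separate bet for each recipe. The non-asymptotic constants are not tuned. At the sample size $n=659$ used in [1], the second entry of Corollary 2 is the smaller one, with an overhead of $3.8$ nats.
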